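# Exact Error Exponents for the Noisy Adaptive 20 Questions Problem with Measurement-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive search for a target in the $d$-dimensional unit cube when the number of queries is fixed and the noise depends on the size of the queried set. The channel has a finite output alphabet, and its transition probabilities are positive and Lipschitz in the size. For every such channel, we determine the optimal exponent of each moment of the volume that remains to be searched. If the channel degrades as the size grows, we determine the exponent of the minimax mean squared error in every dimension. It is the smaller of Gallager's function $E_0(2/d)$ for the best channel and an explicit *size exponent*, and a procedure of polynomial complexity attains it. For a binary symmetric channel with monotone crossover probability, we determine the exponents of all error moments, and of the excess-resolution probability at every rate. Over that channel, adaptivity is known to remove the effect of size dependence when only the average number of queries is constrained. We show that this can fail for a fixed number of queries, and we find the exact loss.

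## I. Introduction

In the noisy 20 questions problem, a player locates a target $\mathbf S\in[0,1]^d$ by asking whether it lies in chosen sets, and receives the answers through a noisy channel [1]–[4]. In the measurement-dependent model of Kaspi, Shayevitz and Javidi [5], the channel depends on the size of the set. Typically a larger set gives a noisier answer, as with a wide antenna beam.

Work on adaptive procedures in this model has mostly constrained the *average* number of queries. For a binary symmetric channel (BSC) whose noise grows with the size, adaptive search then attains the rate and reliability of the best channel, that of a vanishingly small query [5]–[7]. Zhou and Hero [8] gave an achievability bound for general channels and dimensions, complementing their analysis of non-adaptive search [9]. They asked for converse results, exact limits, extensions beyond the BSC, and procedures of polynomial complexity.

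We address these questions, at the level of error exponents, when the number $n$ of queries is *fixed*. This is the relevant constraint for a search with a deadline. For measurement-independent noise, the mean squared error (MSE) is known to decay exponentially [1], [3], [4], but the upper and lower bounds on its exponent in [3] do not meet. The excess-resolution criterion then corresponds to block coding with feedback [10]–[13], whose reliability function Zong [14] recently characterized as a limit of games. These results do not cover a channel that is selected by the query.

Our main result holds for every positive Lipschitz channel that degrades with the query size. The minimax MSE decays with exponent
$$\min\{E_0(2/d),\,E_{\rm s}\},\qquad E_{\rm s}=\max_{q\in[0,1]}\ -\log\sum_y W_q(y|1)^{q}\,W_q(y|0)^{1-q}.$$
Here $W_q$ is the channel of a query of size $q$, and $E_0$ is Gallager's function for $W_0$. In $E_{\rm s}$, the number $q$ is both the state of the channel and the Chernoff parameter. A query can test a large part of the cube only by accepting a poor channel, and $E_{\rm s}$ is the exact cost of this conflict.

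The converse comes from a single-letter formula that needs no monotonicity and is exact for the volume left to search. For the monotone BSC, we also find the exponents of all moments and of the excess-resolution probability.

## II. Problem Formulation

### Notation

Logarithms are natural, and $|\mathcal A|$ is the Lebesgue measure, or size, of a set $\mathcal A$. Constants in $O(\cdot)$ depend only on the channel, the dimension and the order of the moment. The number $n$ of queries is taken sufficiently large.

### A. Noisy 20 Questions Problem

The target $\mathbf S$ has an arbitrary density $f_{\mathbf S}$ on $[0,1]^d$. At time $t$ the player selects a measurable set $\mathcal A_t$. The bit $X_t=\mathbb 1(\mathbf S\in\mathcal A_t)$ enters a channel, and the player observes its output $Y_t$ in a finite alphabet $\mathcal Y$.

### B. The Measurement-Dependent Channel

Given $\mathbf S$ and the past, $Y_t$ has law $W_q(\cdot|X_t)$, where $q=|\mathcal A_t|$. Throughout, each $W_q(y|x)$ is **positive and Lipschitz in $q\in[0,1]$**. We write $w=\min_{q,x,y}W_q(y|x)>0$.

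**Definition 1.** The channel is *size-degraded* if $W_0(\cdot|0)\ne W_0(\cdot|1)$ and, whenever $q\le q'$, the channel $W_{q'}$ is $W_q$ followed by a stochastic matrix. It is a *monotone BSC* if $W_q$ is a BSC whose crossover probability $p(q)$ is nondecreasing, with $0<p(0)<1/2$ and $p(1)\le 1/2$.

A monotone BSC is size-degraded. Channels that improve with the size are covered by replacing each query with its complement.

### C. Adaptive Query Procedures

**Definition 2.** An *$n$-query adaptive procedure* selects each $\mathcal A_t$, $t\le n$, using $Y^{t-1}$ and private randomness. It then outputs an estimate $\hat{\mathbf S}$.

This is the definition in [8] with a constant stopping time. Taking infima over such procedures, we define
$$D^*(n,d,r)=\inf\sup_{f_{\mathbf S}}\mathbb E\|\hat{\mathbf S}-\mathbf S\|_\infty^r,\qquad \varepsilon^*(n,d,\delta)=\inf\sup_{f_{\mathbf S}}\Pr\{\|\hat{\mathbf S}-\mathbf S\|_\infty>\delta\}.$$
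The case $r=2$ is the minimax MSE. The choice of norm does not affect the exponents.

A procedure may instead output a *search order*. This is a function $V:[0,1]^d\to[0,\infty)$ with $|\{V\le v\}|\le v$ for all $v\geq0$, so that $V(\mathbf S)$ bounds the volume inspected before the target is met. We define
$$V^*(n,d,\rho)=\inf\sup_{f_{\mathbf S}}\mathbb E[V(\mathbf S)^\rho].$$
An estimate yields the search order $V(\mathbf s)=(2\|\mathbf s-\hat{\mathbf S}\|_\infty)^d$. Hence
$$D^*(n,d,r)\ge 2^{-r}\,V^*(n,d,r/d).\tag{1}$$

## III. Main Results

### A. Preliminaries

For $q,\theta\in[0,1]$, let
$$\chi_q(\theta)=-\log\sum_yW_q(y|1)^\theta W_q(y|0)^{1-\theta}.$$
This function is Lipschitz in $(q,\theta)$ and concave in $\theta$. The *size exponent* is $E_{\rm s}=\max_q\chi_q(q)$. For a monotone BSC, $E_{\rm B}=\chi_0(1/3)=\chi_0(2/3)$ is Berlekamp's zero-rate feedback exponent for $W_0$ [10].

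Given $\rho\geq0$, put $K=1+\rho$. For an input distribution $P=(P_0,P_1)$, let
$$\zeta_{q,P}(y)=\sum_xP_xW_q(y|x)^{1/K},\qquad \Gamma_q(y)=W_q(y|1)^qW_q(y|0)^{1-q}.$$
Gallager's function [15] for $W_0$ is $E_0(\rho)=\max_P-\log\sum_y\zeta_{0,P}(y)^K$. We introduce the measurement-dependent counterpart
$$F(\rho)=\min_{\lambda\in[0,1]}\ \max_{q,P}\ -\log\sum_y\zeta_{q,P}(y)^{K(1-\lambda)}\,\Gamma_q(y)^\lambda.\tag{2}$$
For a size-degraded channel, data processing shows that $\chi_q(\theta)$ and Gallager's function for $W_q$ are nonincreasing in $q$. Taking $\lambda=0$ and $\lambda=1$ then gives
$$F(\rho)\le\min\{E_0(\rho),E_{\rm s}\}.\tag{3}$$

### B. Main Results and Discussions

The first result needs no monotonicity.

**Theorem 1.** *For every channel as in Section II-B, every $d$ and every $\rho>0$,*
$$nF(\rho)-O(n^{2/3})\le-\log V^*(n,d,\rho)\le nF(\rho)+\rho\log n+O(1).$$

By (1), this gives a converse for the estimation error over every such channel. The next result shows that the converse is tight for the MSE when the noise grows with the size.

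**Theorem 2.** *For every size-degraded channel, every $d$ and every $r\in(0,2d]$,*
$$-\log D^*(n,d,r)=n\min\{E_0(r/d),E_{\rm s}\}+O(n^{2/3}\log n).$$
*In particular, the MSE exponent is $\min\{E_0(2/d),E_{\rm s}\}$ in every dimension.*

For higher moments, a third limit can be active.

**Theorem 3.** *For every monotone BSC, every $d$ and every $r>0$,*
$$\lim_{n\to\infty}-\frac1n\log D^*(n,d,r)=\min\{E_0(r/d),E_{\rm s},E_{\rm B}\}.$$

The last result concerns the criterion used in [8].

**Theorem 4.** *Assume one of the following.*

1. *The channel is a monotone BSC, and $Z=\min\{E_{\rm s},E_{\rm B}\}$.*
2. *The channel is size-degraded, $E_0$ is concave (as it is when $W_0$ is symmetric), and $Z=E_{\rm s}\le E_0(2)$.*

*Then, for every $d$ and every resolution decay rate $R>0$,*
$$\lim_{n\to\infty}-\frac1n\log\varepsilon^*(n,d,e^{-nR})=\max_{\rho\ge0}\big[\min\{E_0(\rho),Z\}-\rho dR\big].$$

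The proofs are in the appendices. Three remarks follow.

First, for a size-degraded channel, size dependence lowers the MSE exponent exactly when $E_{\rm s}<E_0(2/d)$. Since $E_0(2/d)\to0$, it is harmless in high dimension. In a fixed dimension, it can destroy almost all of the exponent. If responses are useless for $q\ge q_0$, then $E_{\rm s}\le\max_{\theta\le q_0}\chi_0(\theta)$, which tends to zero with $q_0$ for fixed $W_0$.

Second, the exponent in Theorem 4 follows a straight line from $Z$ at rate zero, and then the sphere-packing curve of $W_0$. When $p(q)$ is constant, this is a statement about ordinary feedback codes, the subject of [14]. We claim no priority for that special case.

Third, several ingredients are classical:

- The Hölder step in Theorem 1 is Arıkan's [16].
- Gallager's function appears in converses for modulation-estimation [17] and for fixed-delay coding with feedback [18].
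- The two-phase converse follows Shannon, Gallager and Berlekamp [19].
- The procedure uses tilted likelihoods, as in Zigangirov's scheme [11], and an exponential-weights potential [20].
- Its refinement step for the BSC is modelled on sorted posterior matching [6].

### C. The Adaptive Query Procedure

Identify a point of the cube with the sequence obtained by interleaving the binary digits of its coordinates. A *cell* is the box of all points with a given prefix. Let $\Delta(\mathbf s,\mathbf s')$ be the size of the smallest cell containing both points, and use the same notation for two disjoint cells. Then
$$\|\mathbf s-\mathbf s'\|_\infty\le2\Delta(\mathbf s,\mathbf s')^{1/d}.\tag{4}$$

Let $L(\mathbf s)$ be the probability of the responses so far, given $\mathbf S=\mathbf s$. The procedure keeps a partition into cells called *leaves*, and $L$ has a constant value $L_u$ on each leaf $u$. It also keeps a coarser partition into cells called *groups*.

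Fix $\rho>0$ and $b\in\{3/10,1/3\}$, and set
$$\xi=n^{-1/3},\qquad \ell=\lceil n^{2/3}\rceil,\qquad H=n^{6/\xi},\qquad \kappa=H^{-5}(4n^4w^{-\ell})^{-\rho}.$$
For a leaf $u$ in a group $g$, define
$$a_u=|u|L_u^{1/K},\qquad a_g=\sum_{u\subseteq g}a_u,\qquad \pi_u=\frac{a_u}{a_g},\qquad \delta_g=\min_{u\subseteq g}|u|,$$
$$N_g=\sum_{u\subseteq g}\frac{\pi_u^2}{|u|}+\frac1{n^3\delta_g},\qquad A_g=a_g^K,\qquad m_g=A_gN_g^\rho .$$
Informally, $A_g$ measures the error due to finite resolution inside $g$, and $m_g$ is a proxy for the probability of $g$.

For distinct groups, put $M_{gg'}=\kappa\,\Delta(g,g')^\rho\,m_{g'}$ and
$$B_{gg'}=HA_g^{1-b}M_{gg'}^b,\qquad C_{gg'}=\min\{M_{gg'}^bM_{g'g}^{1-b},\ M_{gg'}^{1-b}M_{g'g}^b\}.$$
The *terms* are all $A_g$, all $B_{gg'}$ for ordered pairs, and all $C_{gg'}$ for unordered pairs. The term $C_{gg'}$ measures the error due to confusing two groups. The term $B_{gg'}$ delays the refinement of $g$ while a more probable rival survives. The potential is
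$$\Phi=\Big(\sum_{\text{terms }T}T^\xi\Big)^{1/\xi}.\tag{5}$$

**Algorithm 1.**

1. Take both the leaves and the groups to be the $2^{\lceil\log_2n\rceil}$ cells of equal size.
2. For $t=1,\dots,n$:
   - Choose a query that reduces $\Phi$, by the rule in the proof of Lemma 5. The query is either a union of groups or a union of leaves of one group $g$. In the second case, first halve leaves of $g$ with $\pi_u>1/n$ until none remains.
   - Observe the response and update $L$.
   - If $\ell$ divides $t$, or $t=n$, *regroup*: make every leaf a group of its own.
3. Output a point of a group with the largest $m_g$.

**Proposition 1.** *Consider either of two settings.*

- *(a) The channel is size-degraded, $0<\rho\le2$, $b=3/10$ and $E=\min\{E_0(\rho),E_{\rm s}\}$.*
- *(b) The channel is a monotone BSC, $\rho>0$, $b=1/3$ and $E=\min\{E_0(\rho),E_{\rm s},E_{\rm B}\}$.*

*For a uniform target, Algorithm 1 satisfies*
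$$\mathbb E[\Delta(\mathbf S,\hat{\mathbf S})^\rho]\le\exp\{-nE+O(n^{2/3}\log n)\}.$$
*Each query is a union of at most $4n^2$ boxes and is found with an expected number of arithmetic operations polynomial in $n$.*

### D. Numerical Illustration

Consider $p(q)=0.05+0.15q$. This is one of the two channels simulated in [8], and the other is its image under complementation. Here $E_{\rm s}\approx0.449$, attained at $q\approx0.37$, and $E_{\rm B}\approx0.71$.

| $d$ | $E_0(2/d)$ | MSE exponent | Limited by |
|---|---|---|---|
| 1 | 0.483 | 0.449 | query size |
| 2 | 0.331 | 0.331 | best channel |
| 3 | 0.250 | 0.250 | best channel |

For $d=1$, the excess-resolution exponent is approximately $0.449-1.71R$ for $R\le0.128$. Above that rate it is the sphere-packing exponent of $W_0$. In contrast, the optimal exponents under an average constraint depend only on $p(0)$ [5]–[7].

## IV. Conclusion

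We found exact exponents for adaptive search with a fixed number of queries over positive Lipschitz measurement-dependent channels. For size-degraded channels, the noise of large queries affects the MSE exponent only through the number $E_{\rm s}$. Without monotonicity, Theorem 1 is exact for the residual volume, but gives only a converse for the MSE. We have not treated channels with zero entries. For general size-degraded channels, we have not determined the moments of order $r>2d$, or the excess-resolution exponent outside the conditions of Theorem 4.

## Appendix A: Proof of Theorem 1

### 1) Three tools

*Symmetrization.* Let $\mathbf U$ be a uniform binary sequence. Up to null sets, digitwise addition $\mathbf s\mapsto\mathbf s\oplus\mathbf U$ preserves sizes and $\Delta$, and it makes any target uniform. Running a procedure on $\mathbf S\oplus\mathbf U$ therefore gives, under every prior, the moments of $\Delta$ and $V$ that the procedure has under the uniform prior.

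*Soft maximum.* Let $\Phi=(\sum T^\xi)^{1/\xi}$ for finitely many positive terms, and let $\mu(T)=(T/\Phi)^\xi$. These weights sum to one. Suppose each term is multiplied by at most $e^{x_T}$, where $x_T=O(1)$. By Hoeffding's lemma, the new value satisfies
$$\Phi'/\Phi\le\Big(\sum_T\mu(T)e^{\xi x_T}\Big)^{1/\xi}\le\exp\Big\{\sum_T\mu(T)x_T+O(\xi)\Big\}.\tag{6}$$

**Lemma 1.** *Consider finitely many disjoint sets whose weights and sizes are each at most $\xi^2$. Let their total weight be $\beta\le1$ and their total size be $v\le1$. For every $q\in[0,1]$, some subfamily has weight within $\xi$ of $q\beta$ and size within $\xi$ of $qv$.*

*Proof.* Keep each set independently with probability $q$. Both sums have variance at most $\xi^2/4$. By Chebyshev's inequality, both requirements hold with probability at least $1/2$. ∎

### 2) Converse

Take the uniform prior and fix the private randomness. Define
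$$a=\int L^{1/K},\qquad G=\exp\int\log L .$$
Initially $a=G=1$, and Jensen's inequality gives $a^K\ge G$ at all times.

Consider a query $\mathcal A$ of size $q$, and let $P_1=a^{-1}\int_{\mathcal A}L^{1/K}$. The response $y$ multiplies $a$ by $\zeta_{q,P}(y)$. It multiplies $G$ by $\Gamma_q(y)$, whatever the shape of $\mathcal A$. Let $\lambda$ attain the minimum in (2). Induction on $n$ gives
$$\sum_{y^n}a^K\ge\sum_{y^n}a^{K(1-\lambda)}G^\lambda\ge e^{-nF(\rho)},\qquad\sum_{y^n}G\ge e^{-nE_{\rm s}}.\tag{7}$$

Fix $y^n$ and put $v_0=w^n/2$. Since $w^n\le L\le1$, the set $\{V\le v_0\}$ contributes at most $a/2$ to $a$. Also,
$$\int_{V>v_0}V^{-1}\le\int_0^{1/v_0}\min\{1,1/t\}\,dt=1+\log(1/v_0).$$
Hölder's inequality therefore gives
$$\frac a2\le\int_{V>v_0}L^{1/K}\le\Big(\int LV^\rho\Big)^{1/K}\big(1+\log(1/v_0)\big)^{\rho/K}.$$
Raise this to the power $K$, sum over $y^n$, and apply (7). This proves the upper bound in the theorem.

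### 3) Achievability

Partition the cube into $n$ sets of equal size. Let $a_j$ be the integral of $L^{1/K}$ over the $j$th set. Form the soft maximum $\Phi$ of the terms $a_j^K$, with $\xi=n^{-1/3}$.

Call a set *heavy* if its weight exceeds $\xi^2$. The heavy sets have total size at most $\xi^{-2}/n=\xi$. Let $\lambda$ be the total weight of the other sets, and let $(q,P)$ attain the inner maximum in (2) for this $\lambda$.

From each heavy set, put into the query a subset carrying the fraction $P_1$ of $a_j$. Add a subfamily of the other sets chosen by Lemma 1 with parameter $q$. The query has size $q+O(\xi)$. By (6), the potential after response $y$ satisfies
$$\Phi_y\le e^{O(\xi)}\zeta_{q,P}(y)^{K(1-\lambda)}\Gamma_q(y)^\lambda\,\Phi .$$
Hence $\sum_y\Phi_y\le e^{-F(\rho)+O(\xi)}\Phi$. Initially $\Phi\le n^{1/\xi}$, so at the end $\sum_{y^n}\Phi\le e^{-nF(\rho)+O(n^{2/3})}$.

Output the search order $V(\mathbf s)=|\{L\ge L(\mathbf s)\}|$. By Markov's inequality, $V\le aL^{-1/K}$. Thus $\int LV^\rho\le a^K\le n^K\Phi$. Summing over $y^n$ and symmetrizing completes the proof. ∎

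## Appendix B: Proof of Proposition 1

### 1) Three lemmas on the best channel

Let $P$ attain $E_0(\rho)$, and write
$$\zeta=\zeta_{0,P},\qquad Q(y)=e^{E_0(\rho)}\zeta(y)^K,\qquad f_x(y)=\frac{W_0(y|x)^{1/K}}{\zeta(y)},\qquad \eta=\frac{\rho\, b}{K(1-b)}.$$
Then $Q$ is a distribution and $P_0f_0+P_1f_1=1$. Since $E_0(\rho)>0$, both $P_0$ and $P_1$ are positive. Put $\sigma=P_0/P_1$.

Let $[\theta_-,\theta_+]=\{\theta:\chi_0(\theta)\ge E\}$. This interval contains $P_1$, because the AM–GM inequality gives $\chi_0(P_1)\ge E_0(\rho)$. It also contains a maximizer $q^*$ of $\chi_q(q)$, because $\chi_0(q^*)\ge E_{\rm s}$.

**Lemma 2.** *We have $\theta_+\ge\max\{1/2,2\theta_-\}$. Moreover, either $\theta_+\ge1-b$ or $\theta_-\le b(\theta_+-b)/(1-2b)$.*

*Proof.* In setting (b), the interval contains $[1/3,2/3]$, which suffices.

In setting (a), the last alternative reads $\theta_-\le\frac34(\theta_+-0.3)$. The function $\psi=1-e^{-\chi_0}$ is concave and vanishes at $0$ and $1$. Put $\psi_1=\psi(1/3)$, $\psi_2=\psi(2/3)$ and $z=1-e^{-E}$. Concavity gives $1/2\le\psi_1/\psi_2\le2$. Since $E\le E_0(2)$, expanding the cube in $E_0(2)$ gives
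$$z\le\max_{s\in[0,1]}3s(1-s)\big(s\psi_1+(1-s)\psi_2\big).$$
It follows that
$$z\le\tfrac34\max\{\psi_1,\psi_2\},\qquad z\le(\psi_1+\psi_2)\max_ss(1-s^2)\le0.39(\psi_1+\psi_2).$$
For the second bound it suffices, by linearity, to check the extreme ratios $\psi_1/\psi_2\in\{1/2,2\}$.

Since $\psi(1/2)\ge(\psi_1+\psi_2)/2$, concavity gives $\theta_-\le0.39$ and $\theta_+\ge0.61$. It also gives $\theta_-\le z/(3\psi_1)$ if $\psi_1\ge z$, and $1-\theta_+\le z/(3\psi_2)$ if $\psi_2\ge z$. There are three cases.

- If $\psi_1<z$, then $z\le0.64\psi_2$, so $\theta_+\ge0.78$.
- If $\psi_2<z$, then $z\le0.64\psi_1$, so $\theta_-\le0.22<\frac34(0.61-0.3)$.
- Otherwise, $\theta_-\le1/3$ and $\theta_+\ge2/3$. In addition, either $\theta_+\ge3/4$ or $\theta_-\le1/4<\frac34(\frac23-0.3)$.

Both claims hold in each case. ∎

**Lemma 3.** *In setting (a), $\sigma\eta(2+\eta)\le1$.*

*Proof.* Stationarity of $P$ gives $\mathbb E_Qf_0=\mathbb E_Qf_1=1$. Also, $\mathbb E_Qf_0^K=\mathbb E_Qf_1^K=e^{E_0(\rho)}$. Let $\varphi(x)=(1+x)^K-1-Kx$ and $X=f_0-1$, so that $f_1-1=-\sigma X$. Then $X$ takes values in $[-1,1/\sigma]$, is not identically zero, and satisfies
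$$\mathbb E_Q\varphi(X)=\mathbb E_Q\varphi(-\sigma X).\tag{8}$$
The function $\varphi$ increases with $|x|$ on each side of zero. The ratio
$$\varphi(x)/x^2=K(K-1)\int_0^1(1-s)(1+sx)^{K-2}ds$$
is nonincreasing if $K\le2$, and nondecreasing if $K\ge2$.

Suppose $K\le2$. On $[-1,1/2]$, the ratio $\varphi(-2x)/\varphi(x)$ is smallest at $x=-1$. There it exceeds one, because $3^{K-1}>K$. So (8) forces $\sigma<2$. Since $\eta\le3/14$, we get $\sigma\eta(2+\eta)\le93/98$.

Suppose $2\le K\le3$. On $[-1,2/3]$, the ratio $\varphi(-3x/2)/\varphi(x)$ is smallest at $x=2/3$. There it exceeds one, because $K>(5/3)^{K-1}$. So $\sigma<3/2$. Since $\eta\le2/7$, we get $\sigma\eta(2+\eta)\le48/49$. ∎

The next lemma shows that one group can be refined at the full exponent $E_0(\rho)$ while every other group stays outside the query.

**Lemma 4.** *Let $\pi,\nu$ be distributions on a finite set, with $\max_u\pi_u\le1/n$. Let $0\le\gamma\le1-\theta_+$, $c=K\gamma$ and $0\le h\le\eta c$. For a subset $\mathcal U$, define*
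$$J_y=\big[\pi(\mathcal U)f_1+\pi(\mathcal U^{\mathsf c})f_0\big]^{K-c-2h}\big[\nu(\mathcal U)f_1^2+\nu(\mathcal U^{\mathsf c})f_0^2\big]^hf_0^c,$$
*where $f_x=f_x(y)$. Then some $\mathcal U$ satisfies $\sum_yQ(y)J_y\le1+O(n^{-1/2})$.*

*Proof in setting (a).* Let $P_1'=P_1/(1-\gamma)$, which is at most one because $P_1\le\theta_+$. Let $P_0'=1-P_1'$. Include each element in $\mathcal U$ independently with probability $P_1'$. Then $\mathbb E|\pi(\mathcal U)-P_1'|\le n^{-1/2}$.

The quantity $J_y$ is Lipschitz in $\pi(\mathcal U)$. It is concave in $\nu(\mathcal U)$, because $h\le3/7$. With $\bar f=P_0'f_0+P_1'f_1$, Jensen's inequality gives
$$\mathbb EJ_y\le\bar f^{\,K-c-2h}\,(P_0'f_0^2+P_1'f_1^2)^h\,f_0^c+O(n^{-1/2}).$$
We show that the main term is at most one for each $y$.

Put $x=f_0/\bar f-1>-1$ and $\sigma'=P_0'/P_1'=\sigma(1-\gamma)-\gamma$. Since $(1-\gamma)\bar f+\gamma f_0=1$, the main term equals
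$$(1+\gamma x)^{-K}(1+x)^c(1+\sigma'x^2)^h.$$
It suffices to treat $h=\eta c$. The logarithm of this expression vanishes at $x=0$, and its derivative is
$$\frac{-c\,x\,\mathsf q(x)}{(1+x)(1+\gamma x)(1+\sigma'x^2)},\qquad \mathsf q(x)=(1-\gamma)(1+\sigma'x^2)-2\eta\sigma'(1+x)(1+\gamma x).$$
By Lemma 3, $\mathsf q(0)\ge(1-\gamma)(1-2\eta\sigma)>0$. Using $\sigma'+\gamma=\sigma(1-\gamma)$, the discriminant of $\mathsf q$ is
$$4\sigma'(1-\gamma)^2(\eta^2\sigma'+2\eta\sigma-1).$$
This is nonpositive by Lemma 3, since $0\le\sigma'\le\sigma$. Hence $\mathsf q\ge0$, and the logarithm is largest at $x=0$.

*Proof in setting (b).* Here $P$ and $Q$ are uniform. For some $t\in(0,1)$, we have $f_x(y)=1+t$ if $x=y$, and $f_x(y)=1-t$ otherwise. Also, $2h\le c\le K/3$.

For any $\mathcal U$, the two values of the first bracket sum to $2$. Those of the second bracket sum to $2(1+t^2)$. Hence
$$J_0J_1\le(1+t^2)^{2h}(1-t^2)^c\le1.\tag{9}$$
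It remains to make $J_0$ and $J_1$ nearly equal.

Sort the elements by decreasing $\nu_u$, and let $\mathcal U$ consist of the first $j$. Put $\Theta=\log\frac{1+t}{1-t}$. At $j=\lceil\sqrt n\rceil$ we have $\pi(\mathcal U)=O(n^{-1/2})$, so
$$\log(J_1/J_0)\le-(K-4h)\Theta+O(n^{-1/2})<0.$$
When $\mathcal U$ is the whole set, $\log(J_1/J_0)=(K-2c)\Theta>0$. Each element added in between has $\pi_u,\nu_u\le n^{-1/2}$. So some $j$ gives $\log(J_1/J_0)=O(n^{-1/2})$, and (9) completes the proof. ∎

### 2) Bounds on the state

Each round of halving adds at most $2n$ leaves. There are therefore at most $4n^2$ leaves and at most $n^5$ terms. Every group has size at most $1/n$.

Within a group, $L$ varies by a factor of at most $w^{-\ell}$. Only leaves with $\pi_u>1/n$ are halved, so $\delta_g\ge|g|w^\ell/(2n)$. Consequently,
$$\frac1{n^3\delta_g}\le N_g\le\frac2{\delta_g}\le\frac{4nw^{-\ell}}{|g|}.\tag{10}$$

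Halving does not change $a_g$ or $\sum_u\pi_u^2/|u|$. If it lowers $\delta_g$, the new value is $|u|/2$ for a cell $u$ with $\pi_u>1/n$. Then $1/(n^3\delta_g)\le2\pi_u^2/(n|u|)$. Thus a round of halving multiplies $N_g$ by a factor in $[1,1+2/n]$.

### 3) One query

**Lemma 5.** *In every state of Algorithm 1, there is a permitted query such that the potentials $\Phi_y$ after the possible responses satisfy*
$$\sum_y\Phi_y\le e^{-E+O(\xi)}\Phi.$$

*Proof.* Represent each $C_{gg'}$ by a monomial that currently attains its minimum. That monomial remains an upper bound after the query. Every term is now a constant times a monomial of total degree one in the variables $A_g,m_g$. Its *degree in $g$* is the sum of its exponents of $A_g$ and $m_g$.

Using the weights $\mu(T)=(T/\Phi)^\xi$, let $\beta_g$ be the average degree in $g$. Let $h_g$ be $\rho$ times the average exponent of $m_g$. Then $\sum_g\beta_g=1$, and we call $\beta_g$ the weight of $g$. One step changes each variable by a bounded factor, so (6) gives
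$$\frac{\Phi_y}{\Phi}\le e^{O(\xi)}\prod_g\Big(\frac{A_g'}{A_g}\Big)^{\beta_g}\Big(\frac{N_g'}{N_g}\Big)^{h_g},\tag{11}$$
where primes denote values after the step.

Suppose the query is a union of groups with total weight $\theta$ and size $q$. Then no $N_g$ changes, and
$$\sum_y\Phi_y\le e^{-\chi_q(\theta)+O(\xi)}\Phi.\tag{12}$$

We use the following observation twice.

$(*)$ *The lemma holds if some family of groups has total size $O(\xi)$, total weight at least $\theta_--O(\xi)$, and individual weights at most $\theta_+$.*

If the total weight is below $\theta_-$, query the whole family. If one group has weight at least $\theta_-$, query that group. Otherwise, add groups until the weight first reaches $\theta_-$. It is then below $2\theta_-\le\theta_+$. In each case, (12) and Lipschitz continuity prove $(*)$.

*Case 1: all $\beta_g\le\theta_+$.* The groups with weight above $\xi^2$ have total size at most $\xi$. Let $\theta_0$ be their total weight. If $\theta_0\ge\theta_-$, apply $(*)$.

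Otherwise $\theta_0<q^*$, and we set $q=(q^*-\theta_0)/(1-\theta_0)\le q^*$. Query these groups together with a subfamily of the others, chosen by Lemma 1 with parameter $q$. The query has weight $q^*+O(\xi)$ and size $q+O(\xi)$. Since the channel is size-degraded,
$$\chi_q(q^*)\ge\chi_{q^*}(q^*)=E_{\rm s}\ge E.$$
Now (12) applies.

In the remaining cases, fix a group $g$ with $\beta_g>\theta_+$. Call a term *negligible* if it is at most $\Phi/H$. A negligible term has weight at most $n^{-6}$, so together these terms have weight at most $1/n$. Call $C_{gg'}$ *adverse* if $m_{g'}\ge m_g$. An adverse term satisfies $C_{gg'}\le M_{gg'}$.

*Case 2: some adverse term $C_{gg'}$ is not negligible.* Then $M_{gg'}>\Phi/H$. Since $B_{gg'}\le\Phi$, we get
$$HA_g^{1-b}\le H^b\Phi^{1-b}.\tag{13}$$
In particular, $A_g$ is negligible.

Call a group *small* if its size is below $n^{-3}$. The small groups have total size at most $4/n$. If $g''\neq g$ is not small, (10) and the choice of $\kappa$ give
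$$M_{gg''}\le H^{-5}A_{g''}\le H^{-5}\Phi.$$
So $C_{gg''}$ is negligible if it is adverse. By (13), $B_{gg''}\le H^{-4b}\Phi$, so $B_{gg''}$ is negligible too.

Thus a term that is not negligible either has degree at most $b$ in $g$, or has degree $1-b$ in $g$ and degree $b$ in another, small, group. Let $\Lambda$ be the weight of the terms of the second kind. Then
$$\theta_+<\beta_g\le b+(1-2b)\Lambda+1/n.$$
If $\theta_+\ge1-b$, then $\beta_g$ is within $1/n$ of $\theta_+$. We query $g$ and use (12).

Otherwise, Lemma 2 shows that the small groups other than $g$ have total weight at least
$$b\Lambda\ge\frac{b(\theta_+-b)}{1-2b}-O(1/n)\ge\theta_--O(1/n).$$
Each of them has weight at most $1-\theta_+\le\theta_+$, so $(*)$ applies.

*Case 3: all adverse terms are negligible.* Put $\gamma=1-\beta_g$ and $c=K\gamma$. Every non-negligible term containing $m_g$ has exponent $b$ on $m_g$ and degree $1-b$ in another group. Hence
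$$h_g\le\frac{\rho b}{1-b}\gamma+\frac\rho n=\eta c+\frac\rho n.$$
We may therefore replace $h_g$ in (11) by $h=\min\{h_g,\eta c\}$.

Halve the leaves of $g$ as in Algorithm 1, which costs a factor $e^{O(1/n)}$. On the new leaves, define the distribution
$$\nu_u=\frac1{N_g}\Big(\frac{\pi_u^2}{|u|}+\frac{\pi_u}{n^3\delta_g}\Big).$$
Query the set $\mathcal U$ of leaves given by Lemma 4. Its size is at most $1/n$, so the channel may be replaced by $W_0$ at a further cost of $e^{O(1/n)}$.

Let $x_u=\mathbb 1(u\in\mathcal U)$ and $\tilde f=\sum_u\pi_uf_{x_u}(y)$. The response $y$ multiplies $a_g$ by $\zeta(y)\tilde f$, and every other $a_{g'}$ by $\zeta(y)f_0(y)$. Since $\tilde f^2\le\sum_u\pi_uf_{x_u}^2$, we also have
$$\tilde f^2N_g'=\sum_u\frac{\pi_u^2f_{x_u}^2}{|u|}+\frac{\tilde f^2}{n^3\delta_g}\le N_g\sum_u\nu_uf_{x_u}^2.$$
So (11) gives
$$\Phi_y\le e^{O(\xi)}\zeta(y)^KJ_y\,\Phi=e^{-E_0(\rho)+O(\xi)}Q(y)J_y\,\Phi.$$
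Summing over $y$ and applying Lemma 4 completes the proof. ∎

### 4) Regrouping and the final estimate

Suppose a leaf $u\subseteq g$ becomes a group. Then $A_u\le A_g$ and $N_u\le2/\delta_g\le2n^3N_g$.

For leaves from different old groups, $\Delta$ equals its value for those groups. Their terms are therefore at most $(2n^3)^\rho$ times the corresponding old terms.

For distinct leaves $u,u'$ of the same old group $g$, (10) gives
$$M_{uu'}\le\kappa|g|^\rho A_g(2/\delta_g)^\rho\le H^{-5}A_g.$$
Thus $B_{uu'}$ and $C_{uu'}$ are at most $A_g$.

A regrouping therefore multiplies $\Phi$ by at most $(2n^3)^\rho n^{5/\xi}=e^{O(n^{1/3}\log n)}$. There are at most $n^{1/3}+1$ regroupings. Initially all terms are at most one, so $\Phi\le H$. With Lemma 5, the final potentials satisfy
$$\sum_{y^n}\Phi\le\exp\{-nE+O(n^{2/3}\log n)\}.\tag{14}$$

At the end every group is a leaf, so $A_g=L_g|g|^{1+\rho}$ and $m_g\ge L_g|g|$. Let $g$ be the output group. Since $m_g$ is largest, $C_{gg'}\ge M_{gg'}$ for every $g'\neq g$. Hence
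$$\int L(\mathbf s)\Delta(\mathbf s,\hat{\mathbf S})^\rho\,d\mathbf s\le A_g+\kappa^{-1}\sum_{g'\ne g}C_{gg'}\le4n^2\kappa^{-1}\Phi.$$
As $\log(1/\kappa)=O(n^{2/3})$, summing over $y^n$ and using (14) proves the error bound.

The state has polynomial size, and only two choices above are not explicit. The random selection in Lemma 1 succeeds with probability at least $1/2$. By Markov's inequality, the random selection in Lemma 4 gives $\sum_yQ(y)J_y\le1+\xi$ with probability $\Omega(\xi)$, which suffices for Lemma 5. Both conditions can be checked before the query is posed. Repeating each selection until it succeeds proves the complexity claim. ∎

## Appendix C: Proofs of Theorems 2–4

### 1) Achievability

Apply Proposition 1 with $\rho=r/d$, then symmetrization and (4). This gives the achievability parts of Theorems 2 and 3.

Markov's inequality gives $\varepsilon^*(n,d,e^{-nR})\le e^{n\rho dR}D^*(n,d,\rho d)$. Optimizing over $\rho$ gives the achievability part of Theorem 4. Under its second assumption the maximum is attained at some $\rho\le2$, because $E_0(\rho)\ge Z$ for $\rho\ge2$.

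### 2) Converses for the moments

The converse in Theorem 2 follows from (1), (3) and Theorem 1.

The remaining converses use two known results on length-$n$ codes with noiseless feedback and equiprobable messages. Let $E_{\rm sp}(R)=\sup_{\rho\ge0}[E_0(\rho)-\rho R]$.

- **Sphere packing** ([13]; see also [14, Lemma 3.2]). For the positive channel $W_0$ and $R>0$, codes with $e^{nR+o(n)}$ messages have error probability at least $e^{-nE_{\rm sp}(R)-o(n)}$.
- **Three messages** ([10]; see also [12]). For the BSC $W_0$, codes with three messages have error probability at least $e^{-nE_{\rm B}-o(n)}$.

For a size-degraded channel, every response can be simulated from an output of $W_0$ and independent randomness. Restrict the target to finitely many points, and fix all randomness other than that of $W_0$. Given the earlier responses, any block of queries is then a feedback code for $W_0$.

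For Theorem 3, take three cubes of side $1/5$ at mutual distance at least $1/5$. Draw one uniform point from each, and let the target be one of the three points, chosen uniformly. An estimate with error below $1/10$ identifies that point. So $D^*(n,d,r)\ge10^{-r}e^{-nE_{\rm B}-o(n)}$. Together with (1), (3) and Theorem 1, this proves the converse.

### 3) Converse for the excess-resolution probability

Let $\delta=e^{-nR}$, $k=\lfloor1/(3\delta)\rfloor$ and $M=k^d$. Write a uniform target as $(\mathbf I+\mathbf U)/k$, where $\mathbf I$ is uniform on $\{0,\dots,k-1\}^d$ and $\mathbf U$ is uniform on the cube. Given $\mathbf U$, an estimate with error at most $\delta$ identifies the target among the $M$ grid points.

Fix $\tau\in(0,1)$, and put $n_1=\lfloor\tau n\rfloor$ and $n_2=n-n_1$. We show that
$$\varepsilon^*(n,d,\delta)\ge\exp\{-n[(1-\tau)Z'+\tau E_{\rm sp}(dR/\tau)]-o(n)\}\tag{15}$$
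holds with $Z'=E_{\rm s}$ for every size-degraded channel, and with $Z'=E_{\rm B}$ for a monotone BSC. We may fix the procedure's private randomness.

*The case $Z'=E_{\rm s}$.* Consider $L$ and $G$ after the first $n_2$ responses. The function $\log(L/G)$ has integral zero and is at most $n\log(1/w)$. So the set $\{L\ge G/e\}$ has size at least $v=1/(1+n\log(1/w))$.

With probability at least $v/2$ over a uniform $\mathbf U$, this set contains at least $vM/2=e^{ndR+o(n)}$ grid points. Apply the sphere-packing bound to these points and the last $n_1$ queries. The excess-resolution probability is at least
$$\sum_{y^{n_2}}\frac Ge\cdot\frac{v^2}4\,e^{-n_1E_{\rm sp}(dR/\tau)-o(n)}.$$
The second inequality in (7) now gives (15).

*The case $Z'=E_{\rm B}$.* Fix $\mathbf U$ and regard the procedure as a feedback code for $W_0$. After $n_1$ outputs, sort the message likelihoods as $L_1\ge\dots\ge L_M$. Apply the three-message bound to the disjoint triples $\{3j-2,3j-1,3j\}$. Since $3\sum_jL_{3j}\ge\sum_{i\ge3}L_i$, the error probability is at least
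$$e^{-n_2E_{\rm B}-o(n)}\sum_{y^{n_1}}\frac1M\sum_{i\ge3}L_i.$$

For each message, noise patterns and output sequences are in bijection. Let $j$ be the least integer with $j\ge n_1p(0)$ and $M\binom{n_1}j\ge4\cdot2^{n_1}$. Among the pairs of a message and a noise pattern of weight $j$, at most $2\cdot2^{n_1}$ place the message in the first two positions. The double sum is therefore at least
$$\frac12\binom{n_1}jp(0)^j(1-p(0))^{n_1-j}=e^{-n_1E_{\rm sp}(dR/\tau)-o(n)},$$
by the usual parametric form of the sphere-packing exponent of the BSC [15]. This gives (15).

Under either assumption of Theorem 4, (15) thus holds with $Z'=Z$. The exponent is consequently at most
$$\inf_{\tau\in(0,1)}\ \sup_{\rho\ge0}\ \big[(1-\tau)Z+\tau E_0(\rho)-\rho dR\big].$$
Since $W_0$ is positive, $E_0$ is bounded, so $\rho$ may be restricted to a compact interval. By continuity, $\tau$ may range over $[0,1]$. The bracket is affine in $\tau$ and concave in $\rho$. The minimax theorem turns the bound into $\max_{\rho\ge0}[\min\{E_0(\rho),Z\}-\rho dR]$. ∎
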